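# SMALL-NOISE PNP IS MAP-CONVERGENT EXACTLY WHEN THE POSTERIOR IS ASYMPTOTICALLY GAUSSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plug-and-Play (PnP) methods are commonly explained as Maximum a Posteriori (MAP) estimation: the denoiser is taken to represent one regularizer, valid for all noise levels and forward models. For exact minimum mean square error (MMSE) denoisers, we determine all priors on $\mathbb R^d$ for which this holds to first order, in probability, as Gaussian measurement noise tends to zero. The following properties are equivalent. The denoising posterior is asymptotically Gaussian. The MMSE denoiser is asymptotically the proximal map of a fixed regularizer. One regularizer makes the global MAP estimator agree with the posterior mean for every $C^1$ forward model that is stable on the support of the prior. For stable linear models, primal-dual PnP started at a distance of the order of the noise from the signal reaches that MAP estimator.

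Every countable mixture of densities on $C^1$ manifolds has these properties, with no regularity required of the densities. No Ahlfors regular prior of non-integer dimension has them. Finally, if the denoiser and a proximal map agree at a Dini rate in $L^a$ for some $a>2$, then the prior must be a mixture of densities on manifolds.

## 1 INTRODUCTION

Variational reconstruction describes the measurements by a data term and the signal by a regularizer. Its appeal is that the regularizer need not change when the instrument or the noise level does. PnP methods keep this separation and access the regularizer through a denoiser (Venkatakrishnan et al., 2013). Score-based denoisers, however, compute posterior means. At each noise level such a denoiser is a proximal map (Gribonval, 2011), but the underlying function changes with the level. It is therefore unclear whether there is any one objective behind the method.

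Anonymous (2027) gives a positive answer for smooth priors. If $g_0=-\log p_0$ has a Lipschitz gradient, the denoiser $D_\sigma$ is within $O(\sigma^3)$ of $\operatorname{prox}_{\sigma^2g_0}$, and an annealed primal-dual iteration approaches the stationary set of the MAP objective. The argument extends to affine subspaces. Many signal models lie outside this setting. Sparse priors mix several dimensions, generative models can have singular densities, and multiscale models may have no density on any manifold. In these cases $-\log p_0$ need not define a usable objective at all.

We ask for which priors *some* regularizer does the job, allowing it to be nonconvex, nonsmooth and unrelated to any density. In the small-noise limit we give a necessary and sufficient condition.

### 1.1 Contributions

- **A characterization over all priors.** A fixed regularizer reproduces the MMSE denoiser to first order if and only if the denoising posterior is asymptotically Gaussian. The same condition decides whether small-noise primal-dual PnP locally reaches a MAP estimator, and whether it reaches the posterior mean (Theorem 1).
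- **One regularizer for all stable inverse problems.** Under this condition we construct a regularizer whose global MAP estimators agree with the posterior mean to first order, simultaneously for all stable forward models. These may be nonlinear or underdetermined.
- **A rate forces the manifold hypothesis.** An error $O(\sigma/\log^{1+\eta}(1/\sigma))$ in $L^a$, with $\eta>0$ and $a>2$, already implies that the prior is a mixture of densities on $C^1$ manifolds (Theorem 2).

## 2 Background and Related Work

### 2.1 Inverse Problems

Let $p_0$ be any Borel probability measure on $\mathbb R^d$, with support $S$. We observe

$$y=F(X)+sn,\qquad X\sim p_0,\quad n\sim\mathcal N(0,I_m), \tag{1}$$

with $X$ and $n$ independent. A forward model $F\in C^1(\mathbb R^d;\mathbb R^m)$ is **stable** if, for some $\kappa>0$,

$$\|F(x)-F(x')\|\ge\kappa\|x-x'\|\qquad(x,x'\in S).$$

This allows $m<d$. It is a form of the set-restricted eigenvalue condition of Bora et al. (2017).

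A **regularizer** is a proper, lower semicontinuous function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is bounded below. We compare the posterior mean $\bar x$ with an arbitrary measurable choice of global minimizer

$$\hat x_g\in\arg\min_x\ \frac{\|F(x)-y\|^2}{2s^2}+g(x). \tag{2}$$

For $F=\mathrm{Id}$ these are $\bar x=D_s(y)$ and $\hat x_g=\operatorname{prox}_{s^2g}(y)$. Here $D_\sigma=\mathrm{Id}+\sigma^2\nabla\log p_\sigma$ and $p_\sigma=p_0*\varphi_\sigma$, where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_d)$ and $\varphi=\varphi_1$. Since $\bar x-X=O_P(s)$, agreement *to first order* means a difference $o_P(s)$.

### 2.2 Related Work

**Exact regularizers.** Posterior means in linear Gaussian-noise models solve penalized least-squares problems, with a penalty that depends on the model (Gribonval, 2011; Gribonval & Machart, 2013). A regularizer common to all noise levels exists only for Gaussian priors (see Liang et al., 2026, Proposition 2.5). Liu (2026) shows that, for compactly supported priors other than point masses, two noise levels already force positive excess risk. These results leave open whether the excess is negligible at small noise. Our necessity proof applies two tools also used by Liu, the resolvent identity and monotonicity, to tangent measures of the prior.

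**MAP convergence in PnP.** Pesme et al. (2025) compute proximal maps of smooth log-concave priors from MMSE denoisers. Hurault (2026) proves stationarity for annealed schemes, for an objective that depends on a positive terminal noise level. Anonymous (2027) anneals to zero with the observation fixed and allows nonsmooth data terms. We instead let the denoiser level vanish together with the measurement noise, so our algorithmic statement complements that theorem and does not contain it.

**Manifold priors.** Kharitenko et al. (2025) assume a $C^3$ manifold and show that the denoiser approximates the projection onto it. Theorem 2 goes from the denoiser to the manifold. Like the criterion of Tolsa & Toro (2015), it concludes through the density theorem of Preiss (1987). It assumes no dimension or density bound in advance.

Table 1: Results relating MMSE denoisers to a regularizer.

| Work | Priors | Regularizer | Statement |
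|---|---|---|---|
| Gribonval (2011) | general | depends on $\sigma$ | exact |
| Liu (2026) | compactly supported | any fixed $g$ | exact agreement fails |
| Pesme et al. (2025) | smooth, log-concave | $-\log p_0$ | sufficient condition |
| Anonymous (2027) | smooth, affine support | $-\log p_0$ | sufficient condition |
| This work | all | any fixed $g$ | necessary and sufficient, to first order |

## 3 Proposed approach

### 3.1 Primal-Dual Iterations at Small Noise

Let $F=A$ be linear and $h(z)=\|z-y\|^2/(2s^2)$. We use the iteration of Anonymous (2027) without injected noise, with $\sigma=cs$, primal step $\sigma^2$ and dual step $s^{-2}$. Eliminating its auxiliary variable gives the following form.

**Algorithm 1** Small-noise primal-dual PnP

Require: $c>0$ with $c\|A\|\le1$, a start $x^0$, and $w^0=0$. For $k=0,1,\dots$:

1. $w^{k+1}\leftarrow\frac12\big(w^k+(Ax^k-y)/s^2\big)$
2. $x^{k+1}\leftarrow D_{cs}\big(x^k-c^2s^2A^\top w^{k+1}\big)$

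A start is **admissible** if $x^0-X=O_P(s)$. For injective $A$, the least-squares solution is admissible. The algorithm **reaches** an estimator $\hat x$ if, for all $\epsilon>0$,

$$\lim_{k\to\infty}\limsup_{s\to0}\ \mathbb P\big(s^{-1}\|x^k-\hat x\|+s\|w^k-\nabla h(A\hat x)\|>\epsilon\big)=0. \tag{3}$$

### 3.2 The Prior at the Scale of the Noise

For $x\in S$, let $\nu_{x,\sigma}$ be the measure $B\mapsto p_0(x+\sigma B)$, normalized so that $\int\varphi\,d\nu_{x,\sigma}=1$. Set

$$N(\nu)=\int(1+\|u\|)^{-d-1}\nu(du),\qquad \mathcal M_R=\Big\{\nu:\int\varphi\,d\nu=1,\ N(\nu)\le R\Big\},$$

with the vague topology. Writing $D^\nu_c=\mathrm{Id}+c^2\nabla\log(\nu*\varphi_c)$, we have

$$D_{c\sigma}(x+\sigma u)=x+\sigma D_c^{\nu_{x,\sigma}}(u).$$

A **Gaussian cylinder** is a positive multiple of a product, in some orthonormal coordinates, of point masses, Gaussian measures and Lebesgue measures. Its potential is

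$$\psi(u)=\sum_i\frac{(u_i-b_i)^2}{2v_i},\qquad v_i\in[0,\infty],$$

where $v_i=0$ imposes the constraint $u_i=b_i$. Let $\mathcal G$ be the set of cylinders, and let $e_t\psi(u)=\min_z\{\psi(z)+\|u-z\|^2/(2t)\}$. For $\nu\in\mathcal G$, direct calculation gives

$$-\log(\nu*\varphi_c)=e_{c^2}\psi+\beta(c),\qquad D_c^\nu=\operatorname{prox}_{c^2\psi}, \tag{4}$$

with $\beta$ nondecreasing. Random measures **approach** $\mathcal G$ if their probability of lying in any given compact subset of any $\mathcal M_R\setminus\mathcal G$ tends to zero.

**Definition 1.** Let $\pi_\sigma$ be the posterior law of $X$ given $X+\sigma n$. Let $\pi'_\sigma$ be the possibly degenerate Gaussian with the same mean and covariance. The prior has the **Bernstein–von Mises (BvM) property** if their 2-Wasserstein distance is $o_P(\sigma)$ as $\sigma\to0$.

**Proposition 1.** *The sets $\mathcal M_R$ are compact, and $\mathbb E N(\nu_{X,\sigma})\le C_d$ for every prior and every $\sigma$. The BvM property holds if and only if $\nu_{X,\sigma}$ approaches $\mathcal G$ as $\sigma\to0$.*

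*Proof.* See Appendix A. □

**Proposition 2.** *(i) Suppose that $\nu\in\mathcal M_R$ satisfies*

$$D^\nu_c\big(D_1^\nu(u)+c^2(u-D^\nu_1(u))\big)=D^\nu_1(u)\qquad(u\in\mathbb R^d) \tag{5}$$

*for a sequence $c\uparrow1$ with $c<1$. Then $\nu\in\mathcal G$.*

*(ii) Let $\sigma_i\to0$ and let $g_i$ be regularizers. Suppose that, for each $c\in[1/2,1]$,*

$$(\operatorname{prox}_{c^2\sigma_i^2g_i}-D_{c\sigma_i})(X+c\sigma_in)=o_P(\sigma_i).$$

*Then $\nu_{X,\sigma_i}$ approaches $\mathcal G$.*

*Proof.* See Appendix B. □

### 3.3 A Renormalized Log-Density

Each cylinder has an exact regularizer by (4). The difficulty is to combine these local regularizers over all locations and infinitely many scales. Minimization ignores mass, so a negligible set at a fine scale could attract the minimizer at every coarser scale. We prevent this by renormalizing the log-density within each cell of a tree.

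Take scales $\ell_j\downarrow0$ and, for each $j\ge0$, a grid of closed cubes of side $\ell_j$. A **cell of generation $j$** is a nonempty set $S\cap Q_0\cap\dots\cap Q_j$, labelled by its cubes, with $Q_i$ taken from grid $i$. Its parent is obtained by dropping $Q_j$.

Put $U_j=-\log p_{\ell_{j+1}}$. Set $W=0$ in generation zero. For a cell $P$ of generation $j\ge1$ with parent $P'$, set

$$W(P)=W(P')+\min_PU_j-\min_{P'}U_j. \tag{6}$$

With $\min\emptyset=+\infty$, define

$$g(x)=\sup_j\ \min\{W(P):P\ni x\text{ is a cell of generation }j\}. \tag{7}$$

Each generation is a locally finite family of compact sets. Hence $g$ is lower semicontinuous, nonnegative, and infinite outside $S$. Every cell has a child with the same value of $W$. Following such children indefinitely shows that

$$\text{every cell }P\text{ contains a point at which }g\le W(P). \tag{8}$$

In particular, $g$ is a regularizer.

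**Proposition 3.** *If $p_0$ has the BvM property, the scales and grids can be chosen, depending only on $p_0$, so that $\hat x_g-\bar x=o_P(s)$ for every stable $F$.*

*Proof.* See Appendix C. □

## 4 Theoretical Results

### 4.1 MAP Convergence

**Theorem 1.** *For any probability measure $p_0$ on $\mathbb R^d$, the following are equivalent.*

*(a) The prior has the BvM property.*

*(b) Some regularizer $g$ satisfies $(\operatorname{prox}_{\sigma^2g}-D_\sigma)(X+\sigma n)=o_P(\sigma)$.*

*(c) Some regularizer $g$ satisfies $\hat x_g-\bar x=o_P(s)$ for every stable $F$.*

*(d) For some regularizer $g$, Algorithm 1 reaches $\hat x_g$ for every stable $A$, every allowed $c$ and every admissible start.*

*(e) Algorithm 1 reaches $\bar x$ for every stable $A$, every allowed $c$ and every admissible start.*

*Proof.* See Appendix D. □

Call $p_0$ a **mixture of manifold densities** if it is carried by countably many disjoint Borel sets $E_i\subset M_i$, where $M_i$ is an embedded $C^1$ submanifold of some dimension in $\{0,\dots,d\}$, and $p_0|_{E_i}$ is absolutely continuous with respect to volume on $M_i$.

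**Corollary 1.** *Every mixture of manifold densities satisfies (a)–(e).*

This covers arbitrary Lebesgue densities, discrete priors, spike-and-slab priors and densities on unions of intersecting manifolds.

**Corollary 2.** *Suppose that $C^{-1}r^\alpha\le p_0(B(x,r))\le Cr^\alpha$ for $x\in S$ and $0<r\le1$, where $\alpha$ is not an integer. Then (a)–(e) fail. Moreover, there are $\eta,\sigma_0>0$ such that, for every $\sigma\le\sigma_0$ and every regularizer $g$, some $s\in[\sigma/2,\sigma]$ satisfies*

$$\mathbb E\|\operatorname{prox}_{s^2g}(X+sn)-X\|^2\ge(1+\eta)\,\mathbb E\|D_s(X+sn)-X\|^2.$$

Both corollaries are proved in Appendix D. In the second, the loss persists even when the regularizer is designed for a single octave of noise levels.

### 4.2 Geometry of the Prior

Annealing at a fixed observation accumulates errors over many steps, and the analysis of Anonymous (2027) uses a rate. Even a very weak rate has geometric consequences.

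**Theorem 2.** *Let $g$ be any regularizer, let $a>2$, and set*

$$\varepsilon(\sigma)=\sigma^{-1}\|\operatorname{prox}_{\sigma^2g}-D_\sigma\|_{L^a(p_\sigma)}.$$

*If $\int_0^{\sigma_0}(\varepsilon+\varepsilon^2)\,d\sigma/\sigma<\infty$ for some $\sigma_0>0$, then $p_0$ is a mixture of manifold densities.*

*Proof.* See Appendix E. □

**Remark 1.** Property (b) alone does not give this conclusion. Let $X\in[0,1]$ have independent binary digits, the $j$th being one with probability $1/2+1/(4\sqrt j)$. Its law has no atoms and is singular by Kakutani's theorem.

Take $\sigma\asymp2^{-j}$ and a large fixed $L$. With high probability, any prescribed $O(\sigma)$-neighborhood of $X$ lies in one dyadic interval of generation $j-L$. The subintervals of generation $j+L$ in that interval have asymptotically equal masses. Thus $\nu_{X,\sigma}$ tends to Lebesgue measure in probability, and (a)–(e) hold.

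## 5 Conclusions

To first order at small noise, the MAP interpretation of PnP is valid precisely when the posterior is asymptotically Gaussian. One regularizer then serves all stable forward models. Agreement at a Dini rate further forces the manifold hypothesis.

The results concern exact denoisers in fixed dimension, and the algorithmic guarantee requires an admissible start. The regularizer (7) establishes existence and is not intended for computation. Algorithm 1 never evaluates it.

## A PROOF OF PROPOSITION 1

The bound on $N$ gives local mass bounds and uniformly small Gaussian tails, so $\mathcal M_R$ is compact and metrizable. The same tail bound gives

$$\int f_i\,d\nu_i\to\int f\,d\nu \tag{9}$$

whenever $\nu_i\to\nu$ in $\mathcal M_R$, the continuous functions $f_i$ converge locally uniformly to $f$, and $|f_i(u)|\le Ce^{-\|u\|^2/C}$ on $\operatorname{supp}\nu_i$. In particular, $\nu*\varphi_c(u)$, $D_c^\nu(u)$ and their derivatives are jointly continuous in $(\nu,c,u)$ for $c>0$.

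Tile space by half-open cubes $Q$ of side $\sigma$. For $x\in Q$ with $p_0(Q)>0$,

$$N(\nu_{x,\sigma})\le C_d\sum_{z\in\mathbb Z^d}(1+\|z\|)^{-d-1}\frac{p_0(Q+\sigma z)}{p_0(Q)}.$$

Multiplying by $p_0(Q)$ and summing over $Q$ proves the expectation bound.

In rescaled coordinates, the posterior is proportional to $\varphi(\cdot-n)\nu_{X,\sigma}$. By (9), its Wasserstein distance from the matching Gaussian is a continuous function of $(\nu,n)\in\mathcal M_R\times\mathbb R^d$. This function vanishes for cylinders.

Conversely, suppose that $\varphi(\cdot-n)\nu$ is proportional to a Gaussian. Diagonalizing its covariance writes $\nu$ as a product of point masses and exponentials of quadratics. Since $N(\nu)<\infty$ excludes exponential growth, $\nu$ is a cylinder. The equivalence now follows from compactness and tightness. □

**Selection of outcomes.** We use the following argument below. Suppose an event has probability at least $\epsilon$ along a sequence of noise levels. Consider countably many tight quantities, and countably many quantities tending to zero in probability. Along a subsequence, we can choose one outcome in each event so that the former stay bounded and the latter tend to zero. It then suffices to reach a contradiction for this deterministic sequence.

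## B PROOF OF PROPOSITION 2

**Lemma B.1.** *Let $T_i$ be monotone operators with domain $\mathbb R^d$. If selections of $T_i$ converge in Gaussian measure to a continuous map $T$, then $u_i\to u$ and $v_i\in T_i(u_i)$ imply $v_i\to T(u)$.*

*Proof.* Along subsequences, the selections converge on a dense set. For $z$ in this set, $\langle v_i-T_i(z),u_i-z\rangle\ge0$. Taking for $z$ the vertices of a simplex around $u$ bounds $v_i$. Any limit $v$ then satisfies $\langle v-T(z),u-z\rangle\ge0$ for all $z$. Letting $z\to u$ from every direction gives $v=T(u)$. □

*Proof of (i).* Write $D(t,u)=D^\nu_{\sqrt t}(u)$. The heat equation gives

$$\partial_tD=\tfrac12\Delta D+t^{-1}\nabla D\,(D-u).$$

Differentiating (5) at $t=c^2=1$ gives $\partial_tD+\nabla D\,(u-D)=0$. Hence $\Delta D_1^\nu=0$.

The matrix $\nabla D_1^\nu$ is a posterior covariance. For each vector $v$, the function $v^\top\nabla D_1^\nu v$ is therefore nonnegative and harmonic, and so constant by Liouville's theorem. Since $D_1^\nu$ is the gradient of the log-Laplace transform of $\varphi\nu$, that measure is Gaussian. Appendix A gives $\nu\in\mathcal G$. □

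*Proof of (ii).* Otherwise, select points $x_i$ such that $\nu_{x_i,\sigma_i}\to\nu\notin\mathcal G$ and such that the hypothesis holds conditionally on $X=x_i$ for all rational $c\in[1/2,1]$. Proximal maps are monotone, also for nonconvex functions. By Lemma B.1, the rescaled proximal maps converge locally uniformly to $D_c^\nu$.

The relation $z\in\operatorname{prox}_{tg}(u)$ means that

$$g(z')\ge g(z)+t^{-1}\langle u-z,z'-z\rangle-(2t)^{-1}\|z'-z\|^2\quad\text{for all }z'.$$

It therefore implies $z\in\operatorname{prox}_{c^2tg}(z+c^2(u-z))$ for $c\le1$. Passing to the limit gives (5), which contradicts (i). □

## C PROOF OF PROPOSITION 3

We first recover the potential of a limiting cylinder from a finely smoothed log-density. We then choose the scales and grids and bound the increments in (6). Finally, we show that the rescaled regularizer converges to that potential and that distant points cannot compete.

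Recall that $f_i$ **epi-converges** to $f$ if $\liminf f_i(u_i)\ge f(u)$ whenever $u_i\to u$, and every $u$ has a recovery sequence $u_i\to u$ with $\limsup f_i(u_i)\le f(u)$. We use the following fact (Rockafellar & Wets, 1998, Theorem 7.37). For proper, lower semicontinuous convex functions, epi-convergence is equivalent to pointwise convergence $e_1f_i\to e_1f$. It also implies $e_{t_i}f_i\to e_1f$ whenever $t_i\to1$.

Call $\nu$ **$K$-good** if some cylinder $G$ satisfies

$$|\log(\nu*\varphi_c)(u)-\log(G*\varphi_c)(u)|<1/K\qquad(\|u\|\le K,\ 1/K\le c\le1).$$

This condition is open in $\mathcal M_R$ and holds on $\mathcal G$.

**Lemma C.1.** *Let $\nu_i\to\nu$ in $\mathcal M_R$, with $\nu_i$ being $K_i$-good. Suppose $c_i\to0$ and $K_ic_i\to\infty$. Then $\nu$ is a cylinder. After subtracting constants, the functions equal to $-\log(\nu_i*\varphi_{c_i})$ on $\operatorname{supp}\nu_i$ and to $+\infty$ elsewhere epi-converge to its potential $\psi$.*

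*Proof.* The function $\log(\nu*\varphi)$ is a limit of quadratics, so $\nu\in\mathcal G$. By (4), we can add constants to the potentials $\psi_i$ of the approximating cylinders so that $e_1\psi_i\to e_1\psi$. Then $\psi_i$ epi-converges to $\psi$. So does $e_{c_i^2}\psi_i$, because $e_1e_{c_i^2}=e_{1+c_i^2}$. Goodness now gives the required lower bound.

It remains to place recovery sequences in the supports. Take $u_i\to u$ with $\psi_i(u_i)\to\psi(u)<\infty$. Put $\rho=1/K_i$ and $\delta_i=\operatorname{dist}(u_i,\operatorname{supp}\nu_i)$. Goodness and (4) give the first inequality below, and comparison of the two kernels gives the second:

$$e^{-2/K_i-\psi_i(u_i)+e_1\psi_i(u_i)}\le\frac{\nu_i*\varphi_\rho(u_i)}{\nu_i*\varphi_{2\rho}(u_i)}\le2^de^{-3\delta_i^2/(8\rho^2)}.$$

Thus $\delta_i=O(1/K_i)=o(c_i)$. A nearest support point $u_i'$ satisfies

$$e_{c_i^2}\psi_i(u_i')\le\psi_i(u_i)+\frac{\delta_i^2}{2c_i^2}\to\psi(u).\qquad\square$$

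**Choice of scales.** Put $\delta(x,\sigma)=\min\{1,\|J-J^2\|\}$, where $J=\nabla D_\sigma(x)$. For a cylinder, the eigenvalues of $\nabla D_c^\nu$ are $v_i/(v_i+c^2)$. Hence $\int_0^\infty\|J-J^2\|\,dc/c\le d/2$ for every cylinder.

By Proposition 1 and continuity, for each integer $L\ge1$ there is $\sigma_L>0$ such that, for all $\sigma\le\sigma_L$,

$$\int_{e^{-L}\sigma}^{\sigma}\mathbb E\delta(X,\rho)\frac{d\rho}\rho\le d,\qquad\mathbb P(\nu_{X,\sigma}\text{ is not }e^{5L}\text{-good})\le\frac1L. \tag{10}$$

Start with $L_0=1$ and $\ell_0=\sigma_1$. Given $\ell_j\le\sigma_{L_j}$, use (10) to choose

$$\ell_{j+1}\in[e^{-2L_j}\ell_j,\ e^{-L_j}\ell_j]\quad\text{with}\quad\mathbb E\delta(X,\ell_{j+1})\le d/L_j. \tag{11}$$

Set $L_{j+1}=L_j+1$ if $\ell_{j+1}\le\sigma_{L_j+1}$, and $L_{j+1}=L_j$ otherwise. Then $L_j\to\infty$.

**Choice of grids.** We average over shifts, as in Nazarov et al. (2003). Let $V_j(x)$ be the affine subspace through the mean of $\varphi\nu_{x,\ell_j}$ spanned by its covariance eigenvectors with eigenvalue above $1/2$. Let $Q_j(x)$ be the cube of grid $j$ containing $x$, and put

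$$d_j(x)=\operatorname{dist}(x,\partial Q_j(x)),\qquad \widetilde Q_z=z+(Q_j(X)-X)/\ell_j.$$

Choose grid $j$ so that

$$\mathbb E\Big[\Big(\frac{\ell_j}{d_j(X)}\Big)^{1/2}+\sum_{z\in\mathbb Z^d}2^{-\|z\|}\operatorname{dist}\big(0,\partial(\widetilde Q_z-V_j(X))\big)^{-1/2}\Big]\le C_d. \tag{12}$$

This is possible because (12) holds on average over a uniform shift. Indeed, within a unit cube, the $\epsilon$-neighborhood of the boundary of any convex set has volume at most $C_d\epsilon$.

Almost surely, $X$ belongs to exactly one cell of each generation. Let $W_j$ be the value of $W$ on that cell. Put $a_j=W_j-W_{j-1}\ge0$, with $W_{-1}=0$.

**Lemma C.2.** *The sequence $(a_j)$ is tight, and $Z_j=\sum_{i\le j-2}a_i\ell_{j-1}/\ell_i$ tends to zero in probability.*

*Proof.* We have $a_j\le U_j(X)-\min_{Q_{j-1}(X)}U_j$. Also,

$$p_\rho(x+\rho u)/p_\rho(x)\le C(1+\|u\|)^{d+1}N(\nu_{x,\rho}). \tag{13}$$

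Proposition 1 and (11) therefore give $\mathbb Ea_j\le CL_j$. Hence $\mathbb EZ_j\le CL_{j-2}e^{-L_{j-2}}\to0$.

Call a cube $Q$ of grid $j-1$ good if it contains a point $x\in S$ for which $\nu_{x,\ell_{j-1}}$ is $e^{5L_{j-1}}$-good. For large $j$, the function $U_j$ is then within one of a convex function on the concentric cube $3Q$. Let $z_Q$ minimize $U_j$ on $3Q$. The bound

$$U_j\big((z+z_Q)/2\big)\le\tfrac12\big(U_j(z)+U_j(z_Q)\big)+2$$

and a change of variables give

$$\int_{3Q}e^{(U_j-U_j(z_Q))/2}e^{-U_j}\le2^de^2\int_{3Q}e^{-U_j}.$$

Summed over good cubes, the right side is at most $6^de^2$.

The point $Y=X+\ell_{j+1}n$ has density $e^{-U_j}$. With probability tending to one, $Q=Q_{j-1}(X)$ is good and $Y\in3Q$. Thus $U_j(Y)-U_j(z_Q)$ is bounded above in probability. By (13), so is $U_j(X)-U_j(Y)$. □

*Proof of Proposition 3.* Suppose the conclusion fails along a sequence $s\to0$, whose index we suppress. After passing to a subsequence, there are $j=j(s)\to\infty$ for which one of the following holds.

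- **Between scales:** $\ell_j/s\to0$ and $s/\ell_{j-1}\to0$. Put $\sigma=s$.
- **At a scale:** $\ell_j/s$ has a positive finite limit. Put $\sigma=\ell_j$.

In both cases $\sigma/\ell_{j-1}\to0$. By (12), the event

$$d_i(X)\ge\sqrt{\ell_i\sigma}\qquad\text{for all }i\le j-1 \tag{14}$$

fails with probability at most $C\sum_{i\le j-1}(\sigma/\ell_i)^{1/4}\to0$.

Select outcomes $(x,n)$ for which $\|\hat x_g-\bar x\|/s$ stays away from zero and the following hold:

- (14) is satisfied and $\nu_{x,\sigma}$ is $e^{5L_{j-1}}$-good;
- $a_j+a_{j-1}$, $N(\nu_{x,\sigma})$ and the bracket in (12) are bounded;
- $Z_j\to0$ and $\delta(x,\ell_j)\to0$;
- $x\to x_\infty$, $n\to n_\infty$ and $\nu_{x,\sigma}\to\nu$.

By (11), Lemma C.1 applies to $U_j$, and in the second case also to $U_{j+1}$. Let $\psi$ be the potential of the cylinder $\nu$. We claim that, for suitable constants $b=b(s)$,

$$\tilde g(u)=g(x+\sigma u)-b\quad\text{epi-converges to }\psi. \tag{15}$$

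By (14), all cells of generation $j$ that meet a given bounded rescaled region eventually have the same parent.

*Between scales.* On these cells, $W(P)$ equals $\min_PU_j$ plus a common constant, and the rescaled diameters tend to zero. Every point of $S$ belongs to a cell of generation $j$ with $W\le g$ at that point, so Lemma C.1 gives the lower bound in (15). Applying (8) to the cells containing a recovery sequence gives the upper bound.

*At a scale.* Since $\delta(x,\ell_j)\to0$, every variance $v_i$ of $\nu$ is zero or infinite. Thus $\psi$ is zero on the affine subspace $V=\lim V_j(x)$ and infinite elsewhere. Pass to a subsequence along which the rescaled grid $j$ converges. Because the bracket in (12) is bounded, each limiting closed cube either misses $V$ or has an interior point in $V$.

Center $U_j$ and $U_{j+1}$ by the constants of Lemma C.1. For a cell $P$ of generation $j+1$, with parent $P'$, and for a suitable $b$,

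$$W(P)-b=\min_{P'}U_j+\Big(\min_PU_{j+1}-\min_{P'}U_{j+1}\Big).$$

If the cube of $P'$ misses $V$, the first term tends to infinity and the second is nonnegative. Otherwise both minima over $P'$ tend to zero, so $W(P)-b=\min_PU_{j+1}+o(1)$. Recovery sequences for points of $V$ eventually lie in cubes of the latter kind. The argument of the first case, applied to generation $j+1$, proves (15).

*Distant points.* The cell of generation $j$ containing $x$ has bounded rescaled diameter. Hence (8), (15) and $\psi\ge0$ give $b\le W_j+o(1)$.

For $z=x+\sigma u\in S$, let $i$ be the first index below $j$ for which $z$ is not interior to $Q_i(x)$. Put $i=j$ if there is no such index. Then $g(z)\ge W_{i-1}$. If $i\le j-2$, (14) gives

$$\sum_{l=i}^{j-2}a_l\le Z_j\frac{\ell_i}{\ell_{j-1}}\le Z_j\frac{\ell_i}{\sigma}\le Z_j\|u\|^2.$$

Since $a_{j-1}+a_j$ is bounded, we obtain

$$\tilde g(u)\ge-C-o(1)\|u\|^2\qquad\text{for all }u. \tag{16}$$

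*The estimators.* The rescaled data terms

$$\tilde h(u)=\tfrac12\big\|(F(x+\sigma u)-F(x))/s-n\big\|^2$$

converge locally uniformly to a convex quadratic $h_\infty$. Stability gives $\tilde h(u)\ge\|u\|^2/C-C$ on $\operatorname{supp}\nu_{x,\sigma}$, which contains the domain of $\tilde g$. The same bound holds for $h_\infty$ on $\operatorname{supp}\nu$.

By (15) and (16), the minimizers of $\tilde h+\tilde g$ stay bounded and converge to the unique minimizer of $h_\infty+\psi$. This is the mode, and hence the mean, of the Gaussian probability measure proportional to $e^{-h_\infty}\nu$. By (9), the rescaled posterior means converge to the same point. This contradicts the selection. □

## D PROOF OF THEOREM 1 AND ITS COROLLARIES

Proposition 3 gives (a)⇒(c), and $F=\mathrm{Id}$ gives (c)⇒(b). Propositions 1 and 2 give (b)⇒(a).

**(a)⇒(e).** In the variables $\tilde x=(x-X)/s$ and $\tilde w=sw$, Algorithm 1 reads

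$$\tilde w^+=\tfrac12(\tilde w+A\tilde x-n),\qquad\tilde x^+=D_c^\nu(\tilde x-c^2A^\top\tilde w^+),\qquad\nu=\nu_{X,s}.$$

Consider the compact set of $\nu\in\mathcal M_R$ with $\|Au\|\ge\kappa\|u\|$ on their support, together with $\|n\|,\|\tilde x^0\|\le R$. On this set each iterate and the rescaled posterior mean are continuous, by (9). We may assume $c\kappa\le1$.

Suppose $\nu$ is a cylinder. By (4), the posterior mean $\bar u$ and the dual vector $A\bar u-n$ form a fixed point. The errors $(u,v)$ satisfy

$$v^+=\tfrac12(v+Au),\qquad u^+=J(u-c^2A^\top v^+).$$

Here $0\preceq J\preceq I$, and the range of $J$ is the direction space of $\operatorname{supp}\nu$. Therefore

$$\|u^+\|^2+\|u^+-u\|^2\le\|u\|^2-2c^2\langle v^+,Au^+\rangle,$$

$$3\|v^+\|^2+\|v^+-v\|^2=\|v\|^2+2\langle v^+,Au\rangle.$$

Put $\mathcal E=\|u\|^2+c^2\|v\|^2$. Since $c\|A\|\le1$, we have $2c^2\langle v^+,A(u-u^+)\rangle\le c^2\|v^+\|^2+\|u-u^+\|^2$. It follows that

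$$\mathcal E^+\le\mathcal E-c^2\big(\|v^+\|^2+\|v^+-v\|^2\big)=\mathcal E-\tfrac{c^2}2\big(\|v\|^2+\|Au\|^2\big).$$

After the first step $\|Au\|\ge\kappa\|u\|$, so $\mathcal E^+\le(1-c^2\kappa^2/2)\mathcal E$.

For each sufficiently large $k$, the error in (3) is thus below $\epsilon$ on all cylinders in the compact set. By continuity, it is below $\epsilon$ on a neighborhood of them. Proposition 1 and $R\to\infty$ prove (e). Combining (c) and (e) gives (a)⇒(d).

**The converses.** Take $A=I$ and $x^0=y$, and suppose the algorithm reaches $\hat x$. Each rescaled iterate is tight, hence so is $(\hat x-X)/s$. Insert (3) into the primal update. Since $D_c^\nu$ is uniformly continuous on compact sets of $(\nu,u)$,

$$\hat x=D_{cs}\big(\hat x+c^2(y-\hat x)\big)+o_P(s). \tag{17}$$

Under (d), taking $c=1$ gives (b).

Under (e), let $\mathcal R_c(\nu,u)$ be the difference of the two sides of (5), and take $c_i\uparrow1$ with $c_i<1$. By (17), the continuous functional

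$$\nu\mapsto\sum_i2^{-i}\int\min\{1,\|\mathcal R_{c_i}(\nu,u)\|\}\,\varphi(u)\,du$$

tends to zero in probability at $\nu_{X,s}$. By Proposition 2(i), it vanishes only on $\mathcal G$. Proposition 1 gives (a). □

*Proof of Corollary 1.* Let $k=\dim M_i$. At $p_0$-almost every $x\in E_i$, the Lebesgue–Besicovitch differentiation theorem shows that $\sigma^{-k}p_0(x+\sigma\,\cdot)$ converges vaguely to a positive multiple of volume on $T_xM_i$. It also gives $p_0(B(x,r))\le C_xr^k$ for all $r>0$. Hence $\nu_{x,\sigma}$ converges to a cylinder within some $\mathcal M_R$. Apply Proposition 1. □

*Proof of Corollary 2.* Every limit of $\nu_{x_i,\sigma_i}$ in $\mathcal M_R$, with $x_i\in S$ and $\sigma_i\to0$, satisfies $\nu(B(0,r))\asymp r^\alpha$ as $r\to\infty$. A cylinder has an integer growth exponent. Thus $\nu_{X,\sigma_i}$ does not approach $\mathcal G$ along any sequence.

The excess risk of a proximal denoiser equals $\|\operatorname{prox}_{s^2g}-D_s\|_{L^2(p_s)}^2$, and the Bayes risk is at most $ds^2$. If no $\eta,\sigma_0$ existed, we would obtain sequences $\sigma_i$ and $g_i$ satisfying the hypothesis of Proposition 2(ii), a contradiction. □

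## E PROOF OF THEOREM 2

The Moreau envelope solves a first-order Hamilton–Jacobi equation, while $-\log p_\sigma$ solves its viscous version (see Darbon & Langlois, 2021). Their closeness controls the gradient of the viscosity term. Two monotonicity identities then control the full second derivative of the denoiser, and a martingale argument produces densities.

**Notation.** Put $t=\sigma^2=e^{-r}$ and $\partial=\sqrt t\,\nabla$. Let $Y_r=X+B_t$ for an independent Brownian motion $B$, and put $n=B_t/\sqrt t$. Define the following functions of $(r,y)$:

$$\zeta=\partial\log p_\sigma,\qquad J=\nabla D_\sigma=I+\partial\zeta,\qquad T=\partial J,\qquad q=\operatorname{tr}J,\qquad H=\partial q.$$

The matrix $J$ is positive semidefinite, $T$ is a symmetric tensor, and $H=\partial\cdot J$. Norms are Frobenius norms. Inside expectations, functions are evaluated at $(r,Y_r)$.

Let $\mathcal A$ be the algebra of polynomials in the conditional moments of $n$ given $Y_r=y$. It is closed under $\partial$ and $\partial_r$. It contains $\partial_r\log p_\sigma$ and the entries of all the functions above. Since $n$ is standard Gaussian, conditional Jensen bounds every moment of each element of $\mathcal A$, uniformly in $r$. This justifies the integrations by parts below, in particular $\mathbb E[\partial\Psi]=-\mathbb E[\Psi\zeta]$.

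In its own filtration, $Y_r$ is the reverse diffusion $dY_r=\sqrt t\,(\zeta\,dr+d\widetilde B_r)$, with $\widetilde B$ a Brownian motion. Therefore

$$d\Psi=\mathcal L\Psi\,dr+\partial\Psi\cdot d\widetilde B,\qquad\mathcal L=\partial_r+\zeta\cdot\partial+\tfrac12\partial\cdot\partial.$$

Differentiating the heat equation gives

$$\mathcal L\log p_\sigma=\tfrac12\|\zeta\|^2,\qquad\mathcal L\zeta=-\tfrac12\zeta,\qquad\mathcal LJ=J-J^2. \tag{18}$$

The last identity is the covariance equation of stochastic localization (Eldan, 2013).

**Lemma E.1.** *With $K=qJ-J^2\succeq0$,*

$$\frac d{dr}\mathbb Eq=\mathbb E[\zeta^\top J\zeta]+\mathbb E[H\cdot\zeta],$$

$$\frac d{dr}\mathbb E\big[q^2-\|J\|^2\big]=\mathbb E\|T\|^2+2\mathbb E[\zeta^\top K\zeta]+\mathbb E\big[H\cdot(2(qI-J)\zeta-H)\big].$$

*Proof.* By (18), $\mathcal Lq=-J:\partial\zeta$. Integration by parts gives the first identity. Next,

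$$\mathcal L(q^2-\|J\|^2)=-2K:\partial\zeta+\|H\|^2-\|T\|^2.$$

Write $(T:J)_i=\sum_{l,m}T_{ilm}J_{lm}$. Then $\partial\cdot K=qH-T:J$, so

$$-\mathbb E[K:\partial\zeta]=\mathbb E\big[\zeta^\top K\zeta+qH\cdot\zeta-(T:J)\cdot\zeta\big].$$

Two further integrations by parts give

$$-\mathbb E[(T:J)\cdot\zeta]=\mathbb E\big[\|T\|^2+J:\partial H\big]=\mathbb E\big[\|T\|^2-\|H\|^2-H\cdot J\zeta\big].$$

Substitution proves the second identity. □

**Lemma E.2.** *Under the hypothesis of Theorem 2,*

$$\int_0^\infty\mathbb E\big[\|T\|^2+\zeta^\top J\zeta+\operatorname{tr}J(I-J)^2\big]\,dr<\infty. \tag{19}$$

*Proof.* The envelope $e_tg$ is locally Lipschitz in $(t,y)$. Almost everywhere,

$$\nabla e_tg=(y-\operatorname{prox}_{tg}(y))/t,\qquad \partial_te_tg=-\tfrac12\|\nabla e_tg\|^2.$$

Set $\omega=e_tg+\log p_\sigma+\frac d2\log t$ and $\delta=\partial\omega=(D_\sigma-\operatorname{prox}_{tg})/\sigma$. The heat equation gives $q=-2\partial_r\omega+\|\delta\|^2-2\delta\cdot\zeta$. Hence, in distributions,

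$$H=-2\partial_r\delta-\delta+\partial\big(\|\delta\|^2-2\delta\cdot\zeta\big).$$

Test this against $\chi(r)\Phi p_\sigma$, where $\Phi\in\mathcal A^d$ and $\chi$ is a smooth, compactly supported cutoff in $\{\sigma<\sigma_0\}$. After moving the derivatives, all coefficients of $\delta$ and $\|\delta\|^2$ belong to $\mathcal A$. Since $a>2$, Hölder's inequality removes a spatial cutoff and gives

$$\Big|\int\chi\,\mathbb E[H\cdot\Phi]\,dr\Big|\le C_\Phi\int(|\chi|+|\chi'|)(\varepsilon+\varepsilon^2)\,dr.$$

Now integrate Lemma E.1 against cutoffs $0\le\chi\le1$ that equal one on increasing intervals, with $|\chi'|$ and $\int|\chi'|$ bounded. The left sides and the terms containing $H$ stay bounded. The remaining terms are nonnegative, which proves integrability of the first two terms of (19). The third follows by taking expectations in

$$\mathcal L\|I-J\|^2=\|T\|^2-2\operatorname{tr}J(I-J)^2. \tag{20}$$

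□

*Proof of Theorem 2.* By (19) and (20), $\|I-J\|^2$ is the sum of a process of integrable variation and an $L^1$-bounded martingale. It converges almost surely, so $J$ is bounded along almost every path.

For $\lambda\ge0$ we have $|(1-\lambda)^2-\mathbf 1_{\lambda<1/2}|\le8\lambda(1-\lambda)^2$. Therefore

$$\operatorname{dist}(\|I-J\|^2,\{0,\dots,d\})\le8\operatorname{tr}J(I-J)^2.$$

The limit is thus an integer $d-k$, and $\|I-J\|^2-(d-k)$ is almost surely integrable in $r$.

Put $Z(x,t)=\int e^{-\|x-z\|^2/(2t)}p_0(dz)$ and $\Theta=\log Z(\cdot,t)+\frac12\|\zeta\|^2$. From (18),

$$\partial\Theta=J\zeta,\qquad\mathcal L\Theta=\tfrac12\big(\|I-J\|^2-d\big).$$

The quantity $\|J\zeta\|^2\le q\,\zeta^\top J\zeta$ is almost surely integrable, so the martingale part converges. Consequently,

$$\Theta(r,Y_r)+kr/2\quad\text{has a finite limit almost surely.} \tag{21}$$

We next transfer this limit from $Y_r$ to $X$. Let $\Lambda_r$ be the log-Laplace transform of $\varphi\nu_{X,\sigma}$. Then $\nabla\Lambda_r(n)=(D_\sigma(Y_r)-X)/\sigma=n+\zeta$, and

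$$\Theta(r,Y_r)-\log Z(X,t)=\Lambda_r(n)-\tfrac12\|n\|^2+\tfrac12\|\nabla\Lambda_r(n)-n\|^2. \tag{22}$$

Given $Y_r$, the vector $\nabla\Lambda_r(n)$ has mean zero and covariance $J$. Hence

$$\mathbb E\big[\|\nabla\Lambda_r(n)-Jn\|^2\,\big|\,Y_r\big]=\operatorname{tr}J(I-J)^2+\|J\zeta\|^2.$$

By (19), for $p_0$-almost every $x$ the function

$$r\mapsto\mathbb E\Big[\|T\|^2+\operatorname{tr}J(I-J)^2+\frac{\|\nabla\Lambda_r(n)-Jn\|^2}{1+q}\,\Big|\,X=x\Big]$$

is integrable. Fix such an $x$ for which (21) also holds conditionally. Choose $r_i\uparrow\infty$, with $r_{i+1}-r_i\to0$, along which this function tends to zero.

The Gaussian Poincaré inequality shows that $J$ differs from its mean over $n$ by $o(1)$ in $L^2$. Since $\operatorname{tr}J(I-J)^2\to0$, every subsequence has a further subsequence on which this mean tends to an orthogonal projection $\Pi$. Along it, $\nabla\Lambda_r(n)-\Pi n\to0$ in probability. By Lemma B.1, the convergence $\nabla\Lambda_r(u)\to\Pi u$ is locally uniform. As $\Lambda_r(0)=0$, we also get $\Lambda_r(u)\to\|\Pi u\|^2/2$. The right side of (22) therefore tends to zero in probability along $(r_i)$.

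It follows from (21) that $\log Z(x,e^{-r_i})+kr_i/2$ has a finite limit. In particular, $k$ is determined by $x$. Since $Z(x,\cdot)$ is monotone and $r_{i+1}-r_i\to0$,

$$\lim_{t\to0}t^{-k/2}Z(x,t)\in(0,\infty).$$

Karamata's Tauberian theorem (Feller, 1971, XIII.5) states that, for nondecreasing $G$ and $b\ge0$, the relation $\int e^{-v/t}\,dG(v)\sim Ct^b$ as $t\to0$ implies $G(v)\sim Cv^b/\Gamma(b+1)$ as $v\to0$. Applying it to $G(v)=p_0(B(x,\sqrt{2v}))$ gives

$$\lim_{\rho\to0}\rho^{-k}p_0(B(x,\rho))\in(0,\infty).$$

Let $E_k$ be the Borel set where this holds with exponent $k$. These sets carry $p_0$, and $E_0$ consists of atoms. By differentiation of measures, $p_0|_{E_k}$ has a positive finite $k$-density almost everywhere. The theorem of Preiss (1987) states that a Radon measure with this property is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many $k$-dimensional $C^1$ submanifolds. Thus $p_0$ is a mixture of manifold densities. □
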